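\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\renewcommand{\thesection}{\Roman{section}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\range}{range}

\title{\bf On a short proof of convergence to terminal modes\\
of operation in stochastic MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The closed loop formed by a stochastic Model Predictive Controller is often
input-to-state stable (ISS) and linear on a robustly invariant neighbourhood
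of the origin. Mu\~noz-Carpintero and Cannon showed that the state of such a
system converges in total variation to the stationary distribution of the
linear mode, and obeys the strong law of large numbers for every integrable
function. Their theorem assumes an ISS-Lyapunov function, a stable linear
mode that is controllable from the disturbance, and bounded, non-singular,
i.i.d.\ additive disturbances that are arbitrarily small with positive
probability. We prove it under the same assumptions by means of one
contraction inequality, without the theory of irreducible Markov chains.
Beyond basic probability and linear algebra, we use only the continuity of
translation in $L^1$ and the ergodic theorem for i.i.d.\ sequences. The proof
also gives a geometric rate in total variation, uniformly on bounded sets of
initial states.
\end{abstract}

\section{Introduction}

Stochastic Model Predictive Control (MPC) selects inputs by optimizing an
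expected cost under constraints. For linear plants it is usually designed to
agree with a known linear feedback on a terminal set around the origin.
Persistent additive disturbances keep the state from settling at a point, so
the natural question is whether the closed loop acquires the long-run
statistics of this terminal mode.

Lorenzen et al.~\cite{lorenzen} proved convergence to the terminal mode for a
particular controller. Mu\~noz-Carpintero and Cannon~\cite[Thm.~4]{source}
treated a general class of input-to-state stable (ISS) systems, obtaining
convergence in total variation and a law of large numbers from every initial
state. Their argument checks four properties: irreducibility, a support with
non-empty interior, a drift condition and aperiodicity. It then applies
ergodic theorems from~\cite{meyn}, which in turn depend on small sets, Harris
recurrence and the splitting construction. The same authors later gave an
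elementary analysis based on the Borel--Cantelli lemma~\cite{sequel}. This
shows, under weaker assumptions, that the terminal set is reached almost
surely, and it bounds averages of expected quadratic costs. It does not
establish convergence in total variation or the pathwise law of large numbers.
For these one would still need an ergodic theorem for the linear mode.

Parts of the general theory have short proofs~\cite{hairer,asmussen,forre}.
These start from hypotheses on the transition probabilities, such as a
minorization, a density, or asymptotic equivalence with a known invariant
measure, which would first have to be verified here. The closest result in
method is due to Shirikyan~\cite{shirikyan}, who obtains a contraction in
total variation from two properties: a small ball is reached with uniformly
positive probability, and transition probabilities from that ball overlap. He
derives the overlap from controllability, using Sard's theorem and a result on
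images of measures, for systems on compact manifolds whose noise has positive
continuous densities.

In this paper we give a direct proof of \cite[Thm.~4]{source} under its
original assumptions, which are restated in Section~\ref{sec:setting}. A run of
small disturbances takes a whole sublevel set of the Lyapunov function close
to the origin. From there, changing the state has the same effect as slightly
translating the next few disturbances, and a small translation hardly changes
an integrable density. These two observations give a contraction for the
nonlinear system itself. There is then no need to study the time of entry into
the terminal set, to prove convergence of the linear mode separately, or to
construct a minorizing measure. The same inequality supplies the invariant
measure and a geometric rate.

The devices that we combine are known. Runs of small disturbances are used
in~\cite{source,sequel}, and the sublevel set estimate is of a kind familiar
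from ISS theory~\cite{jiang}. The contraction argument goes back to Doeblin
and Dobrushin~\cite{dobrushin}, and its two-stage form appears
in~\cite[Thm.~3.1]{shirikyan}. Driving two trajectories with common noise and
then shifting the noise is the idea of one-shot coupling~\cite{roberts}, and
the use of a null control to define the shift is standard for linear Gaussian
systems~\cite{daprato}. The passage from a stationary to an arbitrary initial
state in the law of large numbers follows the harmonic function argument
of~\cite[Sec.~17.1]{meyn}. Each of these steps is proved in full below.

\section{Mathematical preliminaries}\label{sec:prelims}

We write $\N=\{0,1,\ldots\}$. A $\mathcal K$-function is a continuous, strictly
increasing map $\R_+\to\R_+$ that vanishes at $0$, and a
$\mathcal K_\infty$-function is an unbounded $\mathcal K$-function. The sets
and functions in our hypotheses, and all test sets $\cA$ and test functions
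$h$, are Borel measurable. A test function given on a subset of $\R^n$ is
extended by zero.

For a time-homogeneous Markov chain $\{x_k\}$ and a probability measure $\mu$,
let
\[
P^k(x,\cA)=\PP\{x_k\in\cA\mid x_0=x\},\qquad
P^kh(x)=\E\{h(x_k)\mid x_0=x\},\qquad
\mu(h)=\int h\,d\mu .
\]
We call $\mu$ invariant if $\mu(Ph)=\mu(h)$ for all bounded $h$.

Two textbook results will be quoted. The second is Birkhoff's theorem for the
shift of an i.i.d.\ sequence.

\begin{thm}[{\cite[Prop.~8.5]{folland}}]\label{thm:translation}
If $\phi\in L^1(\R^d)$, then $\int|\phi(z-a)-\phi(z)|\,dz\to0$ as $a\to0$.
\end{thm}

\begin{thm}[{\cite[Ch.~6]{durrett}}]\label{thm:birkhoff}
Let $\{w_k:k\in\mathbb Z\}$ be i.i.d., and let
$\eta_k=F(w_{k-1},w_{k-2},\ldots)$ for a measurable real function $F$ with
$\E\{|\eta_0|\}<\infty$. Then $\frac1k\sum_{j=1}^k\eta_j\to\E\{\eta_0\}$ almost
surely.
\end{thm}

\section{Problem Setting}\label{sec:setting}

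The system studied in~\cite{source} is
\begin{equation}\label{eq:system}
x_{k+1}=f(x_k,w_k)=g(x_k)+Dw_k ,
\end{equation}
with state $x_k\in\X\subseteq\R^n$, disturbance $w_k\in\W\subseteq\R^{n_w}$,
and $g$ continuous with $g(0)=0$. A set $S\subseteq\X$ is robustly invariant
if $f(S\times\W)\subseteq S$. The hypotheses of~\cite{source} are the
following.

\begin{assum}\label{ass:noise}
The set $\W$ is a bounded neighbourhood of the origin. The $w_k$ are i.i.d.\
with zero mean, their distribution is non-singular, and
$\PP\{\|w_0\|\le\lambda\}>0$ for each $\lambda>0$.
\end{assum}

\begin{rem}
As in~\cite{meyn}, non-singular means not singular with respect to Lebesgue
measure. Equivalently, there is a function $\rho\ge0$ such that
\begin{equation}\label{eq:nonsingular}
\int\rho(w)\,dw>0,\qquad
\PP\{w_0\in\cA\}\ge\int_{\cA}\rho(w)\,dw\quad\text{for all }\cA .
\end{equation}
This covers every distribution with a density, and it also allows atoms. The
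function $\rho$ need not be continuous, and it may vanish near the origin.
\end{rem}

\begin{assum}\label{ass:terminal}
Some bounded neighbourhood $\X_f\subseteq\X$ of the origin is robustly
invariant, and $f(x,w)=Ax+Dw$ for $x\in\X_f$. The matrix $A$ is Schur stable
and $(A,D)$ is controllable.
\end{assum}

\begin{assum}\label{ass:lyapunov}
The set $\X$ is robustly invariant. There are a continuous function
$V:\X\to\R_+$, $\mathcal K_\infty$-functions $\alpha_1,\alpha_2,\alpha_3$ and
a $\mathcal K$-function $\sigma$ such that, on $\X\times\W$,
\begin{gather}
\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|),\label{eq:bounds}\\
V(f(x,w))-V(x)\le-\alpha_3(\|x\|)+\sigma(\|w\|).\label{eq:iss}
\end{gather}
\end{assum}

\begin{rem}
In~\cite{source} one may alternatively assume \eqref{eq:iss} only for $w=0$,
with $V$ Lipschitz continuous. This is a special case of
Assumption~\ref{ass:lyapunov}. If $L$ is the Lipschitz constant, then
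$V(f(x,w))-V(f(x,0))\le L\|Dw\|$, so \eqref{eq:iss} holds with
$\sigma(s)=(1+L\|D\|)s$.
\end{rem}

The series $\sum_{j=0}^\infty A^jDw_j$ converges because $A$ is Schur stable
and $\W$ is bounded. Its distribution, denoted by $\pi$, describes the
terminal mode.

\section{Main results}\label{sec:results}

Assumptions~\ref{ass:noise}--\ref{ass:lyapunov} are in force unless stated
otherwise. The first lemma is deterministic and concerns the sublevel sets
$S_c=\{x\in\X:V(x)\le c\}$.

\begin{lem}\label{lem:descent}
For every sufficiently large $c$, the set $S_c$ is robustly invariant. For all
$c,r>0$ there are $m\in\N$ and $\lambda>0$ such that $\|x_m\|\le r$ whenever
$x_0\in S_c$ and $\|w_0\|,\ldots,\|w_{m-1}\|\le\lambda$.
\end{lem}

\begin{proof}
Let $\chi(s)=\alpha_2(\alpha_3^{-1}(2s))+s$. If $\sigma(\|w\|)\le s$, then
\begin{equation}\label{eq:descent}
V(f(x,w))\le\max\{V(x)-s,\ \chi(s)\}.
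\end{equation}
Indeed, if $\alpha_3(\|x\|)\ge2s$, then \eqref{eq:iss} gives the first bound.
Otherwise $V(x)\le\alpha_2(\alpha_3^{-1}(2s))$ by \eqref{eq:bounds}, and
\eqref{eq:iss} gives the second.

Taking $s=\sup_{w\in\W}\sigma(\|w\|)$ shows that $S_c$ is robustly invariant
for $c\ge\chi(s)$. For the second claim, choose $\lambda>0$ so small that
$s=\sigma(\lambda)$ satisfies $\chi(s)\le\alpha_1(r)$, and let
$m=\lceil c/s\rceil$. Applying \eqref{eq:descent} $m$ times gives
$\alpha_1(\|x_m\|)\le V(x_m)\le\max\{c-ms,\chi(s)\}\le\alpha_1(r)$.
\end{proof}

The second lemma compares two initial states near the origin after $n$ steps,
where $n$ is the state dimension.

\begin{lem}\label{lem:overlap}
There are $r>0$ and $\epsilon\in(0,1)$ such that
$P^nh(x)-P^nh(y)\le1-\epsilon$ whenever $\|x\|,\|y\|\le r$ and
$h:\R^n\to[0,1]$.
\end{lem}

\begin{proof}
Stack $w_0,\ldots,w_{n-1}$ into a vector $\mathbf w$, and let
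$C=[\,A^{n-1}D\ \cdots\ AD\ \ D\,]$. By controllability there is a matrix $G$
with $CG=A^n$. A trajectory with $x_0=x\in\X_f$ remains in $\X_f$, so
\[
x_n=A^nx+C\mathbf w=C(\mathbf w+Gx).
\]
Let $\phi(z_0,\ldots,z_{n-1})=\rho(z_0)\cdots\rho(z_{n-1})$ and
$p=\int\phi\in(0,1]$. By \eqref{eq:nonsingular} and independence, the
distribution of $\mathbf w$ is the sum of $\phi(z)\,dz$ and a non-negative
measure of mass $1-p$. The first part contributes
$\int h(Cz)\phi(z-Gx)\,dz$ to $P^nh(x)$, and the second contributes a number
in $[0,1-p]$. Hence, for $x,y\in\X_f$,
\[
P^nh(x)-P^nh(y)\le1-p+\int|\phi(z-Gx)-\phi(z-Gy)|\,dz .
\]
For small $r$, all $x,y$ of norm at most $r$ lie in $\X_f$, and by
Theorem~\ref{thm:translation} the integral is at most $p/2$. Take
$\epsilon=p/2$.
\end{proof}

We can now prove \cite[Thm.~4]{source}, with the addition of the rate
\eqref{eq:rate}.

\begin{thm}\label{thm:main}
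Under Assumptions~\ref{ass:noise}--\ref{ass:lyapunov}, $\pi$ is the unique
invariant probability measure of \eqref{eq:system}, $\pi(\X_f)=1$, and the
following hold.
\begin{itemize}
\item[(i)] For every $x\in\X$, $P^k(x,\cdot)\to\pi$ in total variation. More
precisely, for every $c>0$ there are an integer $N\ge1$ and $\theta\in(0,1)$
such that
\begin{equation}\label{eq:rate}
\sup_{\cA}|P^k(x,\cA)-\pi(\cA)|\le\theta^{\lfloor k/N\rfloor}
\qquad\text{for all }x\in S_c,\ k\in\N .
\end{equation}
\item[(ii)] For every $x_0\in\X$ and every $h:\X\to\R$ with
$\pi(|h|)<\infty$, almost surely
\begin{equation}\label{eq:lln}
\lim_{k\to\infty}\frac1k\sum_{j=1}^kh(x_j)=\pi(h).
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
\emph{Contraction.} Increase $c$ if necessary, so that $S=S_c$ is robustly
invariant. Take $r,\epsilon$ from Lemma~\ref{lem:overlap} and then $m,\lambda$
from Lemma~\ref{lem:descent}. Set
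\[
N=m+n,\qquad q=\PP\{\|w_0\|\le\lambda\}^m>0,\qquad\theta=1-q\epsilon .
\]
Writing $\osc h=\sup_Sh-\inf_Sh$, we claim that
\begin{equation}\label{eq:contraction}
\osc P^Nh\le\theta\osc h\qquad\text{for all bounded }h .
\end{equation}
Both sides depend only on the values of $h$ on $S$. After an affine rescaling
of $h$, it therefore suffices to show that $\osc P^Nh\le\theta$ when
$0\le h\le1$. Let $x_k$ and $y_k$ be the trajectories from $x,y\in S$ driven
by the same disturbances. By the Markov property,
\[
P^Nh(x)-P^Nh(y)=\E\{P^nh(x_m)-P^nh(y_m)\}.
\]
The expression in braces never exceeds $1$. On the event
$\|w_0\|,\ldots,\|w_{m-1}\|\le\lambda$, which has probability $q$, the two
lemmas bound it by $1-\epsilon$. This proves \eqref{eq:contraction}.

\emph{Convergence.} For each $\cA$, the intervals
$[\inf_SP^k(\cdot,\cA),\,\sup_SP^k(\cdot,\cA)]$ are nested, since for $x\in S$
the number $P^{k+1}(x,\cA)$ is an average of values of $P^k(\cdot,\cA)$ on
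$S$. By \eqref{eq:contraction} their lengths are at most
$\theta^{\lfloor k/N\rfloor}$. They thus have a single common point
$\mu(\cA)$, and \eqref{eq:rate} holds with $\mu$ in place of $\pi$. As a
uniform limit of probability measures, $\mu$ is a probability measure.

To identify $\mu$, start from $x_0=0\in S$. Then $x_k$ remains in $\X_f$ and
has the distribution of $\sum_{j<k}A^jDw_j$, which converges weakly to $\pi$.
Hence $\mu=\pi$ and $\pi(\X_f)=1$. Every $x\in\X$ lies in some $S_c$, so (i)
follows, and in particular
\begin{equation}\label{eq:limit}
P^kh(x)\to\pi(h)\qquad\text{for all }x\in\X\text{ and bounded }h .
\end{equation}
Applying \eqref{eq:limit} to $Ph$ gives $\pi(Ph)=\pi(h)$. Integrating
\eqref{eq:limit} against any invariant probability measure shows that this
measure equals $\pi$.

\emph{Time averages.} Extend the disturbances to an i.i.d.\ sequence indexed
by $\mathbb Z$, and let $\xi_k=\sum_{j=0}^\infty A^jDw_{k-1-j}$. Each $\xi_k$
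has distribution $\pi$. Almost surely, therefore, every $\xi_k$ lies in $\X_f$
and $\xi_{k+1}=A\xi_k+Dw_k=f(\xi_k,w_k)$. So $\{\xi_k\}$ is a trajectory of
\eqref{eq:system} whose initial state $\xi_0$ is independent of
$w_0,w_1,\ldots$. By Theorem~\ref{thm:birkhoff} with $\eta_k=h(\xi_k)$, it
satisfies \eqref{eq:lln} almost surely.

Let $\psi(x)$ be the probability that \eqref{eq:lln} holds when $x_0=x$. By
Fubini's theorem $\psi$ is measurable, and we have just shown that
$\pi(\psi)=1$. Deleting finitely many initial terms of a trajectory does not
affect \eqref{eq:lln}, so the Markov property gives $\psi=P^k\psi$ for all
$k$. Now \eqref{eq:limit} yields $\psi(x)=\pi(\psi)=1$ for every $x\in\X$.
\end{proof}

\begin{rem}
Theorem~\ref{thm:birkhoff} enters only in part (ii), and only for a stationary
trajectory. Some such input is to be expected, since for $g=0$ and $D=I$ part
(ii) is Kolmogorov's strong law for the variables $h(w_k)$.
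\end{rem}

\begin{rem}
A single step would not suffice in Lemma~\ref{lem:overlap} when
$\operatorname{rank}D<n$. Controllability then provides arbitrarily small $x$
with $Ax\notin\range D$, and for these $P(x,\cdot)$ and $P(0,\cdot)$ are
carried by disjoint affine subspaces. The one-step minorization on a ball used
for aperiodicity in~\cite[Lem.~3]{source} is thus unavailable in this case.
The proof above covers all ranks.
\end{rem}

The rest of this section records two by-products. The first recovers
\cite[Cor.~1]{source} in an almost sure form (compare \cite[Cor.~7]{sequel}).
Let $\X_\infty=\{\sum_{j=0}^\infty A^jDv_j:v_j\in\W\}$.

\begin{cor}\label{cor:entry}
Under Assumptions~\ref{ass:noise}--\ref{ass:lyapunov}, for every $x_0\in\X$,
almost surely $x_k\in\X_f\cap\X_\infty$ for all sufficiently large $k$.
\end{cor}

\begin{proof}
By inner regularity, the disturbance sequence lies almost surely in a
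$\sigma$-compact subset of $\W^{\N}$. The image of this subset under the
continuous map $(v_j)\mapsto\sum_jA^jDv_j$ is a Borel set
$\cA\subseteq\X_\infty$ with $\pi(\cA)=1$. By \eqref{eq:rate}, the expected
number of times $k$ with $x_k\notin\X_f\cap\cA$ is at most
$\sum_k\theta^{\lfloor k/N\rfloor}=N/(1-\theta)<\infty$.
\end{proof}

The second concerns the removal of controllability, which was proposed as
future work in~\cite{source}. For entry into the terminal set this was done
in~\cite{sequel}. For convergence in total variation, the exact requirement is
null controllability.

\begin{prop}\label{prop:null}
Let Assumptions~\ref{ass:noise}--\ref{ass:lyapunov} hold except for the
controllability of $(A,D)$, and let
$\mathcal R=\range[\,A^{n-1}D\ \cdots\ D\,]$. If
$\range A^n\subseteq\mathcal R$, then all conclusions of
Theorem~\ref{thm:main} hold. Otherwise the measures $P^k(x,\cdot)$, $x\in\X$,
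have no common limit in total variation.
\end{prop}

\begin{proof}
Controllability was used only to solve $CG=A^n$, which the inclusion permits.
Suppose that the inclusion fails. Since $\X_f$ is a neighbourhood of the
origin, it contains a point $x$ with $A^nx\notin\mathcal R$. The subspace
$\mathcal R$ is $A$-invariant, and the kernels of the powers of the induced
map on $\R^n/\mathcal R$ increase and are constant from the $n$th power on.
Hence $A^kx\notin\mathcal R$ for all $k$. Trajectories in $\X_f$ satisfy
$x_k\in A^kx_0+\mathcal R$, so $P^k(x,\mathcal R)=0$ and
$P^k(0,\mathcal R)=1$ for all $k$.
\end{proof}

\section{Implications for stochastic MPC}\label{sec:mpc}

Let the plant $x_{k+1}=A_0x_k+Bu_k+Dw_k$ be controlled by a continuous MPC law
$u_k=\kappa(x_k)$, with stage cost $x^\top Qx+u^\top Ru$.

\begin{cor}
Suppose that the closed loop satisfies
Assumptions~\ref{ass:noise}--\ref{ass:lyapunov}, with $\kappa(x)=Kx$ on $\X_f$
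and $A=A_0+BK$. Then for every $x_0\in\X$, almost surely, $u_k=Kx_k$ for all
sufficiently large $k$ and
\[
\lim_{k\to\infty}\frac1k\sum_{j=1}^k
\bigl(x_j^\top Qx_j+u_j^\top Ru_j\bigr)
=\operatorname{tr}\bigl((Q+K^\top RK)\Sigma\bigr),
\]
where $\Sigma=\sum_{j=0}^\infty A^jD\,\E\{w_0w_0^\top\}D^\top(A^j)^\top$.
\end{cor}

\begin{proof}
The first claim follows from Corollary~\ref{cor:entry}. For the second, apply
\eqref{eq:lln} to $h(x)=x^\top Qx+\kappa(x)^\top R\kappa(x)$. This equals
$x^\top(Q+K^\top RK)x$ on the bounded set $\X_f$, which carries $\pi$. Since
the $w_j$ are independent with zero mean, $\int xx^\top\pi(dx)=\Sigma$.
\end{proof}

Checking the assumptions is a separate task for each controller. It is
discussed for two disturbance feedback formulations in~\cite{source,sequel},
and we do not revisit it here.

\section{Conclusions}

Under the assumptions of~\cite{source}, convergence to the terminal mode
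follows from the contraction \eqref{eq:contraction}, which needs one Lyapunov
estimate and one translation of the disturbances. The argument also gives a
geometric rate, and shows that controllability can be weakened to null
controllability but no further. The constants are likely to be conservative,
because they count only uninterrupted runs of small disturbances. Sharper
rates for specific controllers would require more information about their
transient behaviour.

\end{document}
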